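# Collaborative Filtering in an Adversarial World: Fast Online Learning with Weighted Trace-Norm Guarantees on Every Submatrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that predicts $T$ adversarially chosen matrix entries, under convex Lipschitz losses, with $k\epsilon^{-2}T^{o(1)}$ arithmetic operations per entry. With high probability, its average regret against all rank-$k$ matrices with entries in $[-1,1]$ is at most $\epsilon$ once rows and columns have $k\epsilon^{-2}T^{o(1)}$ observations on average. This number of observations is optimal up to the factor $T^{o(1)}$. The guarantee holds simultaneously in every time window and on every submatrix that holds a fixed fraction of the observations of its rows and columns. Weighted trace-norm regularization can fail on such a submatrix for every value of its parameter. Under the planted biclique hypothesis, no efficient algorithm can drop the condition on the submatrix.

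## 1. Introduction

Salakhutdinov and Srebro (2010) showed that the trace-norm cannot always serve two blocks of a matrix that are sampled at different rates. They repaired it by weighting rows and columns by their frequencies. They also observed that this weighting amounts to applying weight decay once per rating, as the stochastic gradient methods used on the Netflix data already did. Their work suggests an ideal: a learner that tolerates any sampling pattern, does well on each block separately, and spends little time on each rating.

Existing theory supplies the first property. Foygel et al. (2011) bound the overall excess risk of a smoothed weighted trace-norm under any i.i.d. sampling. Hazan et al. (2012) obtain near-optimal regret even when an adversary chooses the entries. Their algorithm, like those of Christiano (2014), Awasthi et al. (2015) and Herbster et al. (2020), exponentiates a full matrix or solves a semidefinite program for each rating. Sketched matrix exponentials (Allen-Zhu and Li, 2017; Carmon et al., 2019) still multiply by the whole accumulated matrix in each round. The analysis of cheap stochastic gradient steps by Jin et al. (2016) assumes uniform sampling, incoherence and a warm start.

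We obtain all three properties together. For an $n\times m$ matrix with $n\le m$ and any sequence of $T$ ratings, our algorithm has regret $T^{o(1)}\sqrt{kmT}$ against bounded rank-$k$ matrices, and uses
$$T^{o(1)}\,(1+T/m)$$
operations per rating in the worst case. At the sample size $T=m^{1+o(1)}$ where learning of a fixed rank begins, this is $m^{o(1)}$. To our knowledge, all earlier algorithms with near-optimal regret need time polynomial in $m$ per rating.

The regret bound is a frequency-weighted trace-norm, and it holds separately on each of the exponentially many submatrices. Groupwise guarantees were studied by Blum and Lykouris (2020) and Acharya et al. (2023), whose algorithms enumerate the groups. Guarantees on all time windows were studied by Daniely et al. (2015).

In Section 3 we show that weighted trace-norm regularization can fail on a block that shares rows and columns with other data. In Section 4 we state the main theorem and give the algorithm, and in Section 5 we bound its cost. In Section 6 we show that a block's guarantee must depend on the observations around it, unless planted bicliques can be detected.

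Several ingredients are borrowed:

- Predicting so that a family of bettors cannot profit is defensive forecasting (Vovk et al., 2005).
- Testing residuals on subpopulations follows multicalibration (Hébert-Johnson et al., 2018).
- Trace-exponential potentials with a variance correction were used for matrix prediction by Foster et al. (2018).
- Random projection of the matrix exponential goes back to Arora and Kale (2007).
- Rebuilding at several time scales is standard in data structures (Bentley and Saxe, 1980).

What is new is a bettor that can safely use out-of-date feature vectors, and a hierarchy in which the faster bettors enforce the condition that the slower ones need.

## 2. Complexity Control in terms of Row and Column Counts

### 2.1 Online Prediction

In round $t=1,\dots,T$ an adversary names an entry $(i_t,j_t)$ and the learner predicts $\hat y_t\in[-1,1]$. The adversary then reveals a convex 1-Lipschitz loss $\ell_t$ on $[-1,1]$, and the learner receives a subgradient $\ell_t'(\hat y_t)\in[-1,1]$. An example is $\ell_t(y)=(y-y_t)^2/4$ for a rating $y_t\in[-1,1]$. Entries may repeat, and the adversary may see all past coin flips of the learner.

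We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\rm tr}$ for the trace-norm, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\circ$ for the entrywise product. Running times count arithmetic operations, comparisons, memory accesses and random bits at unit cost.

### 2.2 Weighting by Counts

A *window* $Q$ is a set of consecutive rounds. Let $n_i$ and $m_j$ count the observations of row $i$ and column $j$ in $Q$. For $\Delta\ge1$ define
$$\|B\|_{Q,\Delta}=\big\|\operatorname{diag}(n_i+\Delta)^{1/2}\,B\,\operatorname{diag}(m_j+\Delta)^{1/2}\big\|_{\rm tr}.$$
Up to scaling, this is the weighted trace-norm with smoothed empirical marginals.

### 2.3 Weighting as Duplication

Fix an integer $\Delta\le T$, which we call a *scale*. Assign the first $\Delta$ observations of each row to a first copy of that row, the next $\Delta$ to a second copy, and so on. Do the same for columns. Number the copies by $1,\dots,2T$ in order of creation, leaving the remaining indices unused.

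Round $t$ now joins a row copy $a_t$ to a column copy $b_t$, and every copy takes part in at most $\Delta$ rounds. For numbers $h_t\in[-1,1]$ and any set $Q$ of rounds, put
$$G_Q=\sum_{t\in Q}h_t\,(e_{a_t}e_{b_t}^\top+e_{b_t}e_{a_t}^\top),\qquad D_Q=\sum_{t\in Q}(e_{a_t}e_{a_t}^\top+e_{b_t}e_{b_t}^\top).$$
Then $0\preceq D_Q\preceq\Delta I$, and each column of $G_Q$ has at most $\Delta$ nonzero entries. The underlying graph is bipartite, so $\|G_Q\|=\lambda_{\max}(G_Q)$.

**Lemma 1.** *For every window $Q$ and every $B\in\mathbb R^{n\times m}$,*
$$\Big|\sum_{t\in Q}h_tB_{i_tj_t}\Big|\le\frac2\Delta\,\|G_Q\|\,\|B\|_{Q,\Delta}.$$

*Proof.* Let $c_i$ and $c'_j$ count the copies of row $i$ and column $j$ used in $Q$. Apart from the first and last, each such copy is used $\Delta$ times in $Q$. Hence $c_i\le2(n_i+\Delta)/\Delta$, and likewise for columns.

Form $\tilde B$ by repeating row $i$ of $B$ exactly $c_i$ times and column $j$ exactly $c_j'$ times. The sum is the inner product of $\tilde B$ with an off-diagonal block of $G_Q$, so its absolute value is at most $\|G_Q\|\|\tilde B\|_{\rm tr}$. The nonzero singular values of $\tilde B$ are those of $\operatorname{diag}(c)^{1/2}B\operatorname{diag}(c')^{1/2}$. Increasing the diagonal weights cannot decrease the trace-norm. ∎

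It therefore suffices to keep the spectral norms of certain bounded-degree matrices close to $\sqrt\Delta$.

## 3. Weighted Trace-Norm When Blocks Share Rows and Columns

The two blocks of Salakhutdinov and Srebro have disjoint rows and columns, so their objective splits into two problems. Without this separation, the regularizer can carry structure into a block where it does not belong.

**Proposition 2.** *For arbitrarily large $n$ there are a matrix $X^*\in\{-1,0,1\}^{n\times n}$, a set $S$ of entries with uniform marginals, and observations $Y_{ij}\in[-1,1]$ with means $X^*_{ij}$, such that the following holds. For every $\tau\ge0$, every minimizer of*
$$\|X_S-Y_S\|_F^2+2\tau\|X\|_{\rm tr}$$
*has mean squared error at least $1/80$ against $X^*$ on some fully observed square block. This block has side $\Omega(n/\log n)$, it holds at least half of the observations of its rows and columns, and $X^*$ is constant on it.*

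Since the marginals are uniform, the proposition covers the weighted, partially weighted and smoothed trace-norms.

*Proof.* Let $s$ be a power of 4. For $h=1,4,16,\dots,s$, let $N_h$ be the $s\times s$ matrix obtained from an $h\times h$ Hadamard matrix by repeating every row and column $s/h$ times. Its nonzero singular values all equal $s/\sqrt h$. Let $C=\begin{pmatrix}0&1\\1&1\end{pmatrix}$.

Take $X^*$ block diagonal, with $O(\log s)$ components of side $2s$: the matrices $C\otimes N_h$, an all-ones matrix and a zero matrix. Each entry of each component is observed once. The observations are exact, except on the zero component, where they are random signs.

The trace-norm of a matrix is at least the sum of the trace-norms of its diagonal components, with equality if it is block diagonal. So on each component, a minimizer is obtained by soft-thresholding the singular values of $Y$ at $\tau$.

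If $\tau>s/2$, each entry of the all-ones component is estimated by at most $3/4$. The mean squared error there is at least $1/16$.

If $\tau<\sqrt s/4$, then on the zero component $\|X-Y\|_F\le\sqrt{2s}\,\tau\le s$, while $\|Y\|_F=2s$. The mean squared error there is at least $1/4$.

Otherwise, some $h$ has $\theta=\tau\sqrt h/s\in[1/4,1/2]$. Both eigenvalues $(1\pm\sqrt5)/2$ of $C$ exceed $\theta$ in absolute value, and the polar factor of $C$ is $(2C-I)/\sqrt5$. The estimate of $C\otimes N_h$ is thus
$$\big(C-\theta(2C-I)/\sqrt5\big)\otimes N_h .$$
Its upper left block is $\theta N_h/\sqrt5$, where $X^*$ is zero. The mean squared error there is $\theta^2/5\ge1/80$. ∎

## 4. Learning on Every Submatrix

In our main result the weighted trace-norm bounds the regret, although the algorithm never minimizes it. A nonnegative matrix $H$ selects the entries on which we evaluate.

**Theorem 3.** *Let $T\ge4$, let $1\le L\le\log_2T$ be an integer, and let $1\le\Delta_{\max}\le T$. Put*
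$$K=100\,(2+10\ln T)^L .$$
*There is a randomized algorithm that, given these parameters, uses $O(\Delta_{\max}L\,T^{1/L}\log^2T)$ operations in every round and has the following guarantee. With probability at least $1-1/T$, simultaneously for all windows $Q$, all $H\in[0,\infty)^{n\times m}$, all $X\in[-1,1]^{n\times m}$ and all $\Delta\in[1,\Delta_{\max}]$,*
$$\sum_{t\in Q}H_{i_tj_t}\big(\ell_t(\hat y_t)-\ell_t(X_{i_tj_t})\big)\le\frac K{\sqrt\Delta}\big(\|H\circ X\|_{Q,\Delta}+\|H\|_{Q,\Delta}\big).\tag{1}$$

For constant $L$, the factor $K$ is polylogarithmic. For $L$ of order $\sqrt{\log T/\log\log T}$, both $K$ and $T^{1/L}$ are $\exp O(\sqrt{\log T\log\log T})=T^{o(1)}$.

**Corollary 4.** *On the same event, consider any window and any block $I\times J$. Put $n_I=\sum_{i\in I}n_i$ and $m_J=\sum_{j\in J}m_j$. For every $k\geq1$, the regret on the block against every matrix of rank at most $k$ with entries in $[-1,1]$ is at most*
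$$4K\sqrt{k\,\max\big\{|I|\,m_J,\ |J|\,n_I,\ n_Im_J/\Delta_{\max}\big\}}.\tag{2}$$

*Proof.* Remove the rows and columns that are not observed in the window. If none remain on either side, the regret is zero. Otherwise let $H$ be the indicator of the block. A matrix of rank at most $k$ has trace-norm at most $\sqrt k$ times its Frobenius norm. So both norms in (1) are at most
$$\sqrt{k\,(n_I+\Delta|I|)(m_J+\Delta|J|)}.$$
Take $\Delta=\min\{n_I/|I|,\,m_J/|J|,\,\Delta_{\max}\}\ge1$. Then (1) is at most $4K\sqrt{k\,n_Im_J/\Delta}$, which is (2). ∎

For the whole matrix with $n\le m$, the choice $\Delta_{\max}=\lceil T/m\rceil$ gives regret $4K\sqrt{kmT}$. This is optimal up to $O(K)$ when $k\le n$ and $T\ge km$. Indeed, $k$ rows can hold arbitrary signs, so random linear losses on those $km$ entries force expected regret $\Omega(\sqrt{kmT})$.

Next, fix a constant $c$ and set $\Delta_{\max}=\min\{T,16c^2K^2k/\epsilon^2\}$, where $0<\epsilon\le1$. Consider any block that has $T_A$ observations in the window and satisfies $n_I,m_J\le cT_A$. By (2), its average regret is at most $\epsilon$ as soon as
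$$T_A\ge16cK^2\,k\max\{|I|,|J|\}/\epsilon^2 .$$
This is the claim in the abstract. It covers the two blocks of Salakhutdinov and Srebro with $c=1$, and those of Proposition 2 with $c=2$.

In (2) we may also replace $\sqrt k$ by $\max\{1,\|X\|_{\max}\}$, where $\|X\|_{\max}$ is the least value of $\max_{i,j}\|u_i\|\|v_j\|$ over factorizations $X_{ij}=\langle u_i,v_j\rangle$. To see this, bound the trace-norm by the product of the Frobenius norms of the weighted factors. Cut matrices have max-norm 1, and the comparison matrices of rankings have max-norm $O(\log n)$. So the same running time applies to the online max-cut and online gambling problems of Hazan et al. (2012).

The rest of this section and Section 5 prove Theorem 3.

### 4.1 Predicting Against Bettors

The algorithm produces a residual $g_t\in[-1,1]$ in each round, and it simulates a family of *bettors*. Each bettor follows one of the two sequences
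$$h_t=g_t\qquad\text{or}\qquad h_t=g_t\hat y_t .$$
After seeing $(i_t,j_t)$, a bettor chooses a real stake $x_t$. Its wealth then changes by $x_th_t$.

Let $\sigma_0$ and $\sigma_1$ be the total stakes on the two sequences, and let $f(y)=\sigma_0+\sigma_1y$. We predict as follows:

- If $f(1)\ge0$, then $\hat y_t=1$.
- Otherwise, if $f(-1)\le0$, then $\hat y_t=-1$.
- Otherwise, $\hat y_t$ is the root of $f$ in $(-1,1)$.

We set $g_t=-\ell_t'(\hat y_t)$, and then reset $g_t$ to zero if $|\hat y_t|=1$ and $g_t\hat y_t>0$.

**Lemma 5.** *The total wealth never increases, and for all $x\in[-1,1]$,*
$$\ell_t(\hat y_t)-\ell_t(x)\le g_tx-g_t\hat y_t.\tag{3}$$

*Proof.* The total wealth changes by $g_tf(\hat y_t)$. This is zero at an interior root. At an endpoint we have $g_t\hat y_t\le0$ and $f(\hat y_t)\hat y_t\ge0$, so the change is nonpositive.

Before the reset, (3) is the subgradient inequality. A reset occurs only when its right side is nonpositive for every $x\in[-1,1]$, so the inequality remains true. ∎

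### 4.2 A Bettor with Stale Features

Fix a scale $\Delta$ and one of the two sequences $h_t$. A bettor has a step size $0<\eta\le1/(8\sqrt\Delta)$ and a decay rate $\beta=1/(4\Delta)$. It plays during certain windows, called its *turns*, and stakes zero at other times.

Before a turn, let $R$ be the union of its previous turns, and put
$$\Theta=\eta G_R-\beta D_R,\qquad W=e^{\Theta}.$$
The term $\beta D_R$ is weight decay applied once per rating.

The bettor does not compute $W$. It uses a *sketch* $U\in\mathbb R^{2T\times w}$, whose rows $U_a$ are feature vectors for the copies. Put $\tilde W=UU^\top$ and $\delta=1/(4\sqrt\Delta)$. The sketch is *accurate* if
$$|\tilde W_{ab}-W_{ab}|\le\delta\sqrt{W_{aa}W_{bb}}\quad\text{for all }a,b,\tag{4}$$
$$v^\top Wv\le2\,v^\top\tilde Wv\quad\text{for all $v$ with at most $\Delta$ nonzero entries.}\tag{5}$$
Neither condition refers to the coming entries, so an adversary who sees $U$ cannot invalidate them.

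The sketch stays fixed throughout the turn. The bettor also keeps vectors $Z_a\in\mathbb R^w$, which are zero when the turn begins. In a round with copies $a,b$, it stakes
$$x_t=2\eta\langle U_a,U_b\rangle+8\eta^2\big(\langle Z_a,U_b\rangle+\langle Z_b,U_a\rangle\big),\tag{6}$$
and then performs the gradient-like update
$$Z_a\leftarrow Z_a+h_tU_b,\qquad Z_b\leftarrow Z_b+h_tU_a.\tag{7}$$

**Lemma 6.** *Suppose the sketch is accurate and the bettor begins the turn with wealth at least $\operatorname{tr}W$. At any point in the turn, let $G$ and $D$ be the matrices of Section 2.3 for the rounds of this turn played so far. Put $M=\eta G-\beta D$. Then the bettor's wealth is nonnegative. If also $\eta\|G\|\le1$, the wealth is at least $\operatorname{tr}e^{\Theta+M}$.*

*Proof.* We have $Z=GU$, so $\|Z\|_F^2=\langle\tilde W,G^2\rangle$. The update (7) changes this quantity by
$$2h_t\big(\langle Z_a,U_b\rangle+\langle Z_b,U_a\rangle\big)+h_t^2\big(\|U_a\|^2+\|U_b\|^2\big).$$
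Summing over the rounds and using $h_t^2\le1$ gives
$$\sum_tx_th_t\ge\eta\langle\tilde W,G\rangle+4\eta^2\langle\tilde W,G^2\rangle-4\eta^2\langle\tilde W,D\rangle.$$

We now replace $\tilde W$ by $W$. From (4) and $2\sqrt{W_{aa}W_{bb}}\le W_{aa}+W_{bb}$,
$$\langle\tilde W,G\rangle\ge\langle W,G\rangle-\delta\langle W,D\rangle,\qquad\langle\tilde W,D\rangle\le\tfrac54\langle W,D\rangle.$$
Applying (5) to each column of $G$ gives $\langle\tilde W,G^2\rangle\ge\frac12\langle W,G^2\rangle$. Since $\eta\delta+5\eta^2\le7/(64\Delta)\le\beta/2$, we obtain
$$\sum_tx_th_t\ge\big\langle W,\ \eta G+2\eta^2G^2-\tfrac\beta2D\big\rangle.$$

On the other hand, $D\preceq\Delta I$ implies
$$M^2\preceq2\eta^2G^2+2\beta^2D^2\preceq2\eta^2G^2+\tfrac\beta2D.$$
So the gain is at least $\langle W,M+M^2\rangle$, and the wealth is at least $\langle W,I+M+M^2\rangle$. This is nonnegative because $1+z+z^2>0$ for all real $z$.

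If $\eta\|G\|\le1$, then $M\preceq I$. We have $e^z\le1+z+z^2$ for $z\le1$, so the wealth is at least $\operatorname{tr}(e^\Theta e^M)$. The Golden–Thompson inequality, $\operatorname{tr}e^{\Theta+M}\le\operatorname{tr}(e^\Theta e^M)$ for symmetric matrices, finishes the proof. ∎

The lemma places no limit on the length of a turn. It asks only that the residuals of the turn have small spectral norm. An adversary could try to violate this by spending a whole turn on a small block. We prevent that with bettors whose turns are shorter.

### 4.3 A Hierarchy of Bettors

Let $P=\lceil T^{1/L}\rceil$ and $\Gamma=1+5\ln T$. For $r=0,\dots,L$, divide the rounds into consecutive *periods of level $r$*, each of length $P^r$, except that the last may be shorter. Level 0 consists of single rounds, and level $L$ is a single period. The periods of level $r-1$ inside a period of level $r$ are its *children*.

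The scales are the powers of two $\Delta\le\Delta_{\max}$. For each scale, each of the two sequences, and each period of level $r\ge1$, we create two bettors. One takes the odd-numbered children of the period as its turns, and the other takes the even-numbered children. Each has initial wealth $2T$ and step size
$$\eta_r=\frac{(2\Gamma)^{1-r}}{8\sqrt\Delta}.$$
Since $L(1+\log_2T)\le2T$, there are at most $8T^2$ bettors. Their total initial wealth, counting those that have not yet played, is at most $16T^3\le T^5$.

**Lemma 7.** *Suppose all sketches used up to the end of round $t$ are accurate. Consider a bettor of level $r$ that completes a turn by that time, and let $R$ be the union of its turns up to and including that one. At the end of that turn its wealth is at least $\operatorname{tr}\exp(\eta_rG_R-\beta D_R)$, and*
$$\eta_r\|G_R\|\le\Gamma.\tag{8}$$

*Proof.* We use induction on $t$. The wealth bound holds before a bettor's first turn, since $\operatorname{tr}e^0=2T$. By induction, every bettor playing in round $t$ began its turn with the wealth required by Lemma 6. That lemma shows that its wealth is nonnegative after round $t$. The other bettors have nonnegative wealth by induction. By Lemma 5, no bettor then has wealth above $T^5$.

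Now consider the turns that end in round $t$, in increasing order of level. Let $C$ be such a turn for a bettor of level $r$.

If $r=1$, then $C$ is a single round and $\|G_C\|\le1\le1/\eta_1$. If $r>1$, then $C$ is the union of the turns of two bettors of level $r-1$, with the same scale and sequence. We already know (8) for both, so
$$\|G_C\|\le2\Gamma/\eta_{r-1}=1/\eta_r.$$

In either case, the second part of Lemma 6 gives the wealth bound. It follows that
$$\lambda_{\max}(\eta_rG_R-\beta D_R)\le5\ln T.$$
Since $\beta D_R\preceq I/4$ and $\|G_R\|=\lambda_{\max}(G_R)$, this proves (8). ∎

*Proof of (1), assuming all sketches are accurate.* The rounds $1,\dots,t$ can be partitioned into the completed children of the top period, the completed children of the current period of level $L-1$, and so on. By (8), the part belonging to level $r$ has norm at most $2\Gamma/\eta_r=8\sqrt\Delta(2\Gamma)^r$. Summing over levels bounds every prefix by $16\sqrt\Delta(2\Gamma)^L$. A window is a difference of two prefixes, so
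$$\|G_Q\|\le32\sqrt\Delta\,(2\Gamma)^L\tag{9}$$
for every window, every scale and both sequences.

By (3) and $H\ge0$, the left side of (1) is at most
$$\sum_{t\in Q}g_t\,(H\circ X)_{i_tj_t}-\sum_{t\in Q}g_t\hat y_t\,H_{i_tj_t}.$$
Apply Lemma 1 and (9) to each sum. This gives (1) with constant $64(2\Gamma)^L$ whenever $\Delta$ is a scale. Rounding any other $\Delta$ down to a power of two loses at most a factor $\sqrt2$, and $64\sqrt2<100$. ∎

## 5. Implementation

It remains to construct accurate sketches and to count operations. Let $F$ be the Taylor polynomial of degree $\lceil8\Gamma\rceil$ of the exponential, evaluated at $\Theta/2$. Once $\Theta$ is fixed, draw a fresh matrix $\Xi\in\mathbb R^{2T\times w}$ with independent uniform entries $\pm w^{-1/2}$, and set
$$U=F\,\Xi,\qquad w=\lceil C_0\Delta\ln T\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

**Lemma 8.** *If $\|\Theta\|\le2\Gamma$, the sketch is accurate with probability at least $1-T^{-4}$.*

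*Proof.* On $[-\Gamma,\Gamma]$, the Taylor polynomial of degree $q\ge8\Gamma$ has relative error at most
$$e^{2\Gamma}\big(e\Gamma/(q+1)\big)^{q+1}\le e^{-6\Gamma}.$$
Since $\Delta\le T$, it follows that
$$(1-\delta/4)W\preceq F^2\preceq(1+\delta/4)W.\tag{10}$$

We use the following standard bound (Vershynin, 2018, Theorem 4.6.1). Fix a subspace of dimension at most $d$, and let $u\geq0$ and $w\ge d+u$. With probability at least $1-2e^{-u}$, every $z$ in the subspace satisfies
$$\big|\,\|\Xi^\top z\|^2-\|z\|^2\,\big|\le C_1\sqrt{(d+u)/w}\ \|z\|^2,$$
where $C_1$ is an absolute constant.

Apply this to the span of every set of $d$ columns of $F$, for $d=2$ and for $d=\Delta$, with $u=8d\ln T$. There are at most $(2T)^d$ such sets, so the total failure probability is at most $T^{-4}$. For large $C_0$, the relative error is at most $\delta/4$ in the first application and at most $1/8$ in the second.

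The second bound and (10) give (5). The first bound and (10) give
$$|v^\top(\tilde W-W)v|\le\delta\,v^\top Wv$$
for all $v$ supported on a pair $\{a,b\}$. So the symmetric form $\tilde W-W$ has norm at most $\delta$ on that plane, relative to the inner product defined by $W$. Evaluating it on $e_a,e_b$ gives (4). ∎

*Failure probability.* At most $4T^2\le T^3$ sketches are drawn. Order them by the time they are drawn. If all earlier sketches are accurate, then (8) gives $\|\Theta\|\le\Gamma+1/4$ for the next one, and Lemma 8 applies conditionally on the past. A union bound over the first inaccurate sketch shows that all are accurate with probability at least $1-1/T$.

*Running time.* In each round, one bettor plays for each scale, sequence and level. Its stake (6) and update (7) cost $O(w)$ operations. Copies and their vectors are stored in balanced search trees, with $O(\log T)$ cost per access.

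For a bettor of level $r$, the matrix $\Theta$ has $O(P^r)$ nonzero entries and vanishes outside the copies that the bettor has met. Computing $U$ on those copies takes $O(\log T)$ sparse multiplications, at total cost $O(P^rw\log T)$. On every other copy $U_a=\Xi_a$, and this row is drawn only when first needed. In particular, a bettor's first turn needs no preparation.

Between two of its turns, a bettor waits $P^{r-1}$ rounds while its partner plays. We spread the computation of its next sketch over those rounds, at cost $O(Pw\log T)$ per round. Summing over the levels, the two sequences and the geometrically increasing scales gives
$$O(L\,P\,\Delta_{\max}\log^2T)$$
operations in every round. Since $P\le2T^{1/L}$, Theorem 3 is proved. ∎

## 6. A Computational Limit

The bound (2) counts all observations in the rows and columns of a block, including those outside the block. Suppose every entry of an $n\times n$ matrix is observed once, and take $\Delta_{\max}=n$. For a block of side $s$ and a rank-one comparator, (2) is $4Ks\sqrt n$. This is useful only for $s\gg\sqrt n$. We show that this threshold cannot be improved by a polynomial factor in polynomial time, under a standard hypothesis. Awasthi et al. (2015) also derived a regret lower bound from planted clique, in their case for the dependence on the number of labels.

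The *planted biclique hypothesis* concerns a uniformly random $n\times n$ sign matrix, and the same matrix with a random $s\times s$ block overwritten by ones. It states that for each fixed $\gamma>0$ and $s=\lceil n^{1/2-\gamma}\rceil$, no polynomial-time test distinguishes the two with error probability $o(1)$.

**Proposition 9.** *Assume this hypothesis, and fix $0<\gamma<1/14$. Let a sign matrix be revealed row by row, one entry per round, with loss $(\hat y-y)^2$. No polynomial-time algorithm has expected regret at most $s^2n^{-3\gamma}$ for every sign matrix, on every block of side $s$, against both constants $0$ and $1$.*

In particular, the bound $s^{3/2}n^{o(1)}$, which would follow from counting only the observations inside the block, is not efficiently attainable.

*Proof.* Suppose such an algorithm exists. Put $\rho=n^{-3\gamma}$ and $\kappa=\lceil n^{1-5\gamma/2}\rceil$, and run the algorithm on the given matrix $Y$. *Flag* an entry if its prediction is at least $1/2$. *Keep* a flagged entry if its row and its column each contain fewer than $\kappa$ earlier flagged entries. Let $V$ equal $Y$ on kept entries and zero elsewhere. We test whether $\|V\|\ge s/2$.

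Suppose $Y$ is uniformly random. Whether an entry is kept is decided before its sign is revealed. So $V$ is the final value of a matrix martingale with increments of norm at most 1, and both its predictable quadratic variations are at most $\kappa I$. Under these conditions, the matrix Freedman inequality (Tropp, 2011) states that
$$\Pr(\|V\|\ge u)\le2n\exp\Big(-\frac{u^2/2}{\kappa+u/3}\Big).$$
At $u=s/2$ this is $o(1)$.

Now suppose $I\times J$ is planted, and condition on $I,J$. The guarantee against the constant 1 shows that the expected number of unflagged entries in $I\times J$ is at most $4\rho s^2$.

Outside the planted block, each sign is fair and independent of its prediction. On any block of side $s$ that avoids $I\times J$, the expected regret against 0 therefore equals $\mathbb E\sum\hat y^2$. Such a block has at most $4\rho s^2$ flagged entries in expectation.

Cover $I\times J^c$ by at most $n/s$ of these blocks. For large $n$, the rows in $I$ then contain at most $4\rho sn+s^2\le5\rho sn$ flagged entries in expectation. The expected fraction of these rows with more than $\kappa$ flagged entries is at most $5\rho n/\kappa=o(1)$. The same holds for the columns in $J$.

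With probability $1-o(1)$, at least half of the planted entries are therefore kept. Then $\mathbf 1_I^\top V\mathbf 1_J\ge s^2/2$, so $\|V\|\ge s/2$. The test contradicts the hypothesis. ∎

## 7. Discussion

The frequency weighting of Salakhutdinov and Srebro appears twice in this work. In the guarantee, it measures the complexity of a comparator on any block and in any window. In the algorithm, it appears as weight decay applied once per rating, where it pays for both the variance of the residuals and the error of the sketches.

The algorithm is not plain stochastic gradient descent, and its predictions need not form a low-rank matrix. We make no claim about its practical constants. Its time per rating grows as $\epsilon^{-2}$, so it is subpolynomial only when the rank and the inverse accuracy are subpolynomial.

Each level of the hierarchy loses a logarithmic factor in regret, and reducing the number of levels increases the time. We do not know whether both overheads can be polylogarithmic at once.
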